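\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\paradot}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathbf{pen}}
\newcommand{\lob}{\mathbf{lob}}
\newcommand{\OMS}{\texttt{OMS}}
\newcommand{\DMS}{\texttt{DMS}}

\title{A Short Proof of the Optimal Regret Bound\\
for Selecting a State Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner acts in an unknown environment that is never reset. It is given
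finitely many maps from histories to states, at least one of which yields a
Markov decision process (MDP). It knows neither which map this is nor the
diameter of the MDP. Maillard, Nguyen, Ortner and Ryabko (2013) stated an
explicit regret bound of order $\sqrt T$ for this problem. We give a short,
self-contained proof that this bound is attained, with the same assumptions
and constants, and we improve it by a factor $\sqrt A$, where $A$ is the
number of actions. The proof is for a simplified algorithm, which ranks each
representation by the optimistic discounted value of its worst state. A change
of algorithm is unavoidable: we show that the original one has regret
$\Omega(T/\log T)$ on a deterministic two-armed bandit.
\end{abstract}

\section{Introduction}

Regret guarantees in reinforcement learning usually presuppose a state space
on which the dynamics are Markovian. Often one has only a list of candidates,
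each summarizing the past in its own way. The task is then to earn almost as
much as an agent that knows a correct candidate and its dynamics. This does
not require identifying a correct candidate. It is enough to let each one
promise a reward per step, follow the highest promise, and discard candidates
that fall too far short.

\paradot{Motivation}
The difficulty is to decide how far is too far. A correct model may fall
behind for a long time if its diameter is large. If we grant extra patience to
every model that appears to have a large diameter, an incorrect model can use
that patience to waste time. We therefore want one tolerance for all models,
and promises that a correct model can keep whatever its diameter.

\paradot{Previous work}
The problem is due to \citet{MMR11}, who obtained regret of order $T^{2/3}$.
\citet{MNOR13} introduced the algorithm \OMS\ and stated the $\sqrt T$ bound
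that is our subject; \citet{OMR14} adapted their argument to approximate
models. \OMS\ penalizes the span of an optimistic value function over runs of
doubling length, following \texttt{Regal.D} \citep{BT09}.
\citet[Appendix~A]{FPL18} found an error in the analysis of \texttt{Regal.D},
and the corresponding step for \OMS\ is also invalid. We do not claim this
observation as new: \citet{OPLFM19} already give $T^{2/3}$ as the best rate
established before their work.

That last paper is the closest to ours, and has the simplest earlier proof of
a $\sqrt T$ rate that we know. Its algorithm \texttt{UCB-MS} adds an
elimination test to \texttt{UCRL2} \citep{JOA10}. The test is calibrated by a
bound on the diameter, with a guessing scheme proposed for when none is
available, and the fact that Markov models pass it is imported from the
analysis of \texttt{UCRL2}. Another route is regret balancing \citep{APP20},
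which \citet{MW24} apply to average rewards using a known bound on the bias
span and the regret theorem of a base algorithm.

\paradot{Contribution}
We keep the scheme of optimistic selection and elimination from \OMS, but use
as promise the optimistic \emph{discounted} value of a model's \emph{worst}
state. Runs, span penalties and diameter guesses then all disappear. A single
supermartingale shows that a Markov model keeps its promise; it replaces the
\texttt{UCRL2} decomposition into reward errors, transition errors and
martingale terms. No result from the reinforcement learning literature is used
in the proof.

The ingredients have precedents. Kullback--Leibler confidence sets are those
of \citet{FCG10}, analysed through variances by \citet{TM18}. Discounting is
used to control average-reward regret in a single MDP by \citet{WJLSJ20} and
by \citet{ZZC26}, who also solve an optimistic discounted equation to
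convergence. Lemma~\ref{lem:change} is a Hellinger change of measure of the
kind used by \citet{FKQR21}. Our episode count is the diagonal case of the
determinant-doubling argument of \citet{APS11}.

\paradot{Outline}
Sections~\ref{sec:setting} and~\ref{sec:algo} define the problem and the
algorithm. The results are stated in Section~\ref{sec:main}, the upper bounds
are proved in Section~\ref{sec:proof}, and Section~\ref{sec:outlook} discusses
extensions. The counterexample to \OMS, on which nothing else depends, is in
the appendix.

\section{Setting}\label{sec:setting}

\paradot{Environment}
The setting is that of \citet{MNOR13}. At step $t=1,2,\dots$ the learner sees
the history $h_t$ of all observations, actions and rewards so far. It picks
$a_t$ from a set $\cA$ of $A$ actions, and gets a reward $r_t\in[0,1]$ and a
new observation.

\paradot{State representation models}
A \emph{model} $\phi$ maps histories to a finite set $\cS_\phi$ of size
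$S_\phi$. It is \emph{Markov} if the conditional law of
$(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ is a function of $(\phi(h_t),a_t)$
alone. In the resulting MDP $M(\phi)$, every state is assumed to be reachable
from every other. We write $\rho^\star(\phi)$ for its optimal average reward.
Its \emph{diameter} $D(\phi)$ is the maximum, over states $s$ and $s'$, of the
least expected time in which $s'$ can be reached from $s$. Thus $D(\phi)\ge1$
if $S_\phi\geq2$, and we allow $D(\phi)=0$ if $S_\phi=1$. Nothing is assumed
about models that are not Markov.

\paradot{Problem description}
The learner is given a confidence level $\delta\in(0,1)$ and a finite set
$\Phi$ of models, at least one of them Markov. Their state spaces are taken to
be disjoint, and $S:=\sum_{\phi\in\Phi}S_\phi$. The regret against a Markov
model $\phi$ is
\[
  \Delta(\phi,T):=T\rho^\star(\phi)-\sum_{t=1}^T r_t .
\]

\section{Algorithm}\label{sec:algo}

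\paradot{High-level overview}
Algorithm~\ref{alg} works in episodes. In each one it follows the remaining
model with the highest promise $g$, and tracks two sums: the shortfall $F$ of
the rewards relative to $g$, and a counter $C$ that measures the new data
relative to the old. The episode ends when $C$ reaches $1$. If $F$ exceeds a
tolerance before then, the model \emph{fails the test} and is removed.

\begin{algorithm}[ht]
\caption{Discounted Model Selection (\DMS)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Models $\Phi$, confidence level $\delta$.
\STATE $t:=1$, $\Phi':=\Phi$.
\FOR{episodes $k=1,2,\dots$}
  \STATE Choose $\phi\in\Phi'$ maximizing the promise $g_t(\phi)$ of
         \eqref{eq:promise}.
  \STATE $t_k:=t$, \ $g:=g_t(\phi)$, \ $\pi:=\pi_{t,\phi}$, \ $F:=0$, \ $C:=0$.
  \REPEAT
    \STATE In state $s_t:=\phi(h_t)$ play $a_t:=\pi(s_t)$; observe $r_t$ and
           $s'_t:=\phi(h_{t+1})$.
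    \STATE $F:=F+g-r_t$, \quad $C:=C+1/(1+n_{t_k}(s_t,a_t))$, \quad $t:=t+1$.
  \UNTIL{$C\ge1$ or $F>b_{t_k}$}
  \STATE If $C<1$, remove $\phi$ from $\Phi'$. If $\Phi'$ is empty, set
         $\Phi':=\Phi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paradot{Details}
Here $n_t(s,a)$ is the number of steps $\tau<t$ with $(s_\tau,a_\tau)=(s,a)$,
so each step is counted only for the model in use. The tolerance $b_t$ and the
discount rate $\eta_t(\phi)$ are given by
\begin{equation}\label{eq:param}
  L_t:=\log\frac{48At^3}{\delta},\qquad
  b_t:=2\sqrt{\frac{tL_t}{SA}},\qquad
  \eta_t(\phi):=\min\Big\{1,\frac{24S_\phi L_t}{b_t}\Big\}.
\end{equation}
Every step of episode $k$ adds at least $1/t_k$ to $C$, so the episode lasts
at most $t_k$ steps.

\paradot{Admissible distributions}
We estimate rewards and transitions together. The \emph{record} of step $\tau$
is the distribution on $\{0,1\}\times\cS_\phi$ with mass $r_\tau$ at
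$(1,s'_\tau)$ and mass $1-r_\tau$ at $(0,s'_\tau)$. For $s\in\cS_\phi$, let
$\hat p_t(\cdot|s,a)$ be the average of the $n_t(s,a)$ records made at
$(s,a)$. The \emph{admissible} distributions on $\{0,1\}\times\cS_\phi$ form
the nonempty compact set
\begin{equation}\label{eq:conf}
  \cP_t(s,a):=\big\{q:\ n_t(s,a)\,\KL\big(\hat p_t(\cdot|s,a)\,\|\,q\big)
  \le S_\phi L_t-1\big\},
\end{equation}
where $\KL(p\|q):=\sum p\log(p/q)$. If $n_t(s,a)=0$, every $q$ is admissible.

\paradot{Optimistic values and promises}
With $\eta=\eta_t(\phi)$, let $V=V_{t,\phi}$ solve
\begin{equation}\label{eq:bellman}
  V(s)=\max_{a\in\cA}\ \max_{q\in\cP_t(s,a)}\ \sum_{i,s'}q(i,s')
  \big(\eta i+(1-\eta)V(s')\big),\qquad s\in\cS_\phi .
\end{equation}
The right-hand side is a contraction of $[0,1]^{\cS_\phi}$ in the maximum
norm, so there is a unique solution in this set. Let $\pi_{t,\phi}(s)$ be a
maximizing action. The \emph{promise} of $\phi$ is
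\begin{equation}\label{eq:promise}
  g_t(\phi):=\min_s V_{t,\phi}(s)-\eta_t(\phi).
\end{equation}

\section{Main result}\label{sec:main}

Fix any Markov model $\phi^\star\in\Phi$, for instance one with the largest
optimal average reward. Write $\rho^\star:=\rho^\star(\phi^\star)$,
$S^\star:=S_{\phi^\star}$ and $D^\star:=D(\phi^\star)$.

\begin{theorem}\label{thm:main}
With probability greater than $1-\delta$, the regret of \DMS\ satisfies, for
all $T\ge SA$,
\[
  \Delta(\phi^\star,T)\le
  \Big(29(D^\star+1)S^\star+3\log\tfrac{2T}{SA}\Big)
  \sqrt{SAT\log\tfrac{48AT^3}{\delta}} .
\]
If no model has more than $B$ states, this is
$\tilde O\big((D^\star+1)B^{3/2}\sqrt{A|\Phi|T}\big)$.
\end{theorem}

In particular we obtain the bound in Theorem~1 of \citet{MNOR13}, with its
constants.

\begin{corollary}\label{cor:orig}
With probability greater than $1-\delta$, for all $T\ge SA$, the regret
$\Delta(\phi^\star,T)$ of \DMS\ is at most
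\begin{multline}\label{eq:orig}
  \big(8D^\star S^\star+4\sqrt{S^\star}\big)
  \sqrt{A\log\tfrac{48S^\star AT^3}{\delta}}\;\log\tfrac{2T}{SA}
  \Big(\sqrt{(AS+|\Phi|)T}+(AS+|\Phi|)\log\tfrac{2T}{SA}\Big)\\
  +(\rho^\star+D^\star)(AS+|\Phi|)\log^2\tfrac{2T}{SA}.
\end{multline}
\end{corollary}

\paradot{Comparison with the \OMS\ algorithm}
Like \OMS, our algorithm receives only $\Phi$ and $\delta$, and needs neither
$D^\star$ nor $T$. Theorem~\ref{thm:main} saves a factor $\sqrt A$ over
\eqref{eq:orig}. Corollary~\ref{cor:orig} departs from the published statement
in one respect: there, \eqref{eq:orig} is claimed for \OMS\ itself. That claim
is false.

\begin{proposition}\label{prop:oms}
There is a deterministic environment with $A=2$, $|\Phi|=2$, $S=3$ and a
one-state Markov model in which, for every fixed $\delta\in(0,1)$, the regret
of \OMS\ is $\Omega(T/\log T)$.
\end{proposition}

\section{Regret analysis of the \DMS\ strategy}\label{sec:proof}

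We first show that $\phi^\star$ is unlikely ever to be removed. As long as it
remains, the chosen promise is nearly $\rho^\star$ or higher, and the test
itself limits the shortfall. Models other than $\phi^\star$ therefore need no
analysis.

\subsection{Markov models pass the test}

For $s\in\cS_{\phi^\star}$, let $p(\cdot|s,a)$ be the expected record of a
step at $(s,a)$. Its first coordinate has the true mean reward as its mean,
and its second coordinate has the true law of the next state. Call
$\phi^\star$ \emph{admissible at time $t$} if $p(\cdot|s,a)\in\cP_t(s,a)$ for
all $s\in\cS_{\phi^\star}$ and $a\in\cA$. The first lemma is the method of
types \citep[Chapter~11]{CT06}, with a convexity step as in \citet{Mau04}.

\begin{lemma}\label{lem:adm}
With probability greater than $1-\delta/2$, $\phi^\star$ is admissible at all
times.
\end{lemma}

\begin{proof}
Fix $(s,a)$. Its successive records, continued by independent copies if there
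are only finitely many, are i.i.d.\ with mean $p=p(\cdot|s,a)$. The average
$\hat p$ of the first $n$ satisfies
\begin{equation}\label{eq:types}
  \E\,e^{n\KL(\hat p\|p)}\le(n+1)^{2S^\star-1}.
\end{equation}
Indeed, for rewards in $\{0,1\}$ there are at most $(n+1)^{2S^\star-1}$
possible values $q$ of $\hat p$. Each has probability at most
$e^{-n\KL(q\|p)}$, since this is the likelihood ratio of $p$ to $q$ on every
sample with average $q$. For general rewards, replace each reward $r$ by a
coin of bias $r$. Then $\hat p$ is the conditional expectation of the new
average, and \eqref{eq:types} follows from Jensen's inequality.

If $p\notin\cP_t(s,a)$, then $n\KL(\hat p\|p)>S^\star L_{n+1}-1$ for
$n=n_t(s,a)<t$. For fixed $n$, by \eqref{eq:types} and Markov's inequality,
this has probability at most $e\delta/(48^{S^\star}A(n+1)^2)$. Sum over
$n\geq1$ and the $S^\star A$ pairs.
\end{proof}

The second lemma transfers an expectation between two admissible
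distributions. Taking a square root of the integrand makes the error of order
$1/n$.

\begin{lemma}\label{lem:change}
Let $s\in\cS_{\phi^\star}$ and $p,q\in\cP_t(s,a)$. If $0\le f\le\sqrt2$ and
$\sum qf^2\le1$, then
\[
  \sum pf\le1+\frac{5S^\star L_t}{1+n_t(s,a)} .
\]
\end{lemma}

\begin{proof}
Put $n=n_t(s,a)$, $\hat p=\hat p_t(\cdot|s,a)$ and
$d=\sum(\sqrt p-\sqrt q)^2\le2$. If $n\geq1$, then $-\log x\ge1-x$ gives
\[
  \KL(\hat p\|p)+\KL(\hat p\|q)
  =-2\sum_{\hat p>0}\hat p\log\frac{\sqrt{pq}}{\hat p}
  \ge2-2\sum\sqrt{pq}=d .
\]
So by \eqref{eq:conf}, $(1+n)d\le 2+2(S^\star L_t-1)=2S^\star L_t$, which also
holds for $n=0$. Now sum the pointwise identity
\[
  p(f-1)=\tfrac12q(f^2-1)+(1+f)(\sqrt p-\sqrt q)^2
  -\tfrac12\big((1+f)\sqrt q-2\sqrt p\big)^2
\]
to get $\sum pf-1\le(1+\sqrt2)d\le\frac52d$.
\end{proof}

\begin{lemma}\label{lem:test}
Condition on a history $h_t$ at which $\phi^\star$ is admissible and an episode
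with $\phi^\star$ begins. Then $\phi^\star$ fails the test in this episode with
probability at most $2e^{-L_t}$.
\end{lemma}

\begin{proof}
We drop the indices $t$ and $\phi^\star$. If $\eta=1$, then $g\le0$ and the
test cannot fail. So assume $\eta<1$, whence $\eta b=24S^\star L$. Let
$m:=\min V$ and $W:=2+m-V$, so that $1+m\le W\le2$, and define
\[
  f_s(r,s'):=\sqrt{W(s')/W(s)}\;e^{\eta(g-r)/4},\qquad r\in[0,1].
\]
For $x=\eta(m-r)/2$ we have $|x|\le\eta/2\le1/2$, and so
$e^{\eta(g-r)/2}\le e^{x-2x^2}\le1+x$. Using $W(s')\le2$, we get
\begin{align*}
  W(s)f_s(r,s')^2
  &\le W(s')\Big(1-\eta+\eta\,\frac{2+m-r}{2}\Big)\\
  &\le(1-\eta)W(s')+\eta(2+m-r)
  \;=\;2+m-\big(\eta r+(1-\eta)V(s')\big).
\end{align*}
The last expression is at most $2+m\le2W(s)$. Its mean under the maximizing
$q\in\cP_t(s,\pi(s))$ in \eqref{eq:bellman} is $W(s)$. Hence $f_s\le\sqrt2$
and $\sum qf_s^2\le1$. As $f_s$ is convex in $r$, Lemma~\ref{lem:change} shows
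that at every step $\tau$ of the episode
\[
  \E\big[f_{s_\tau}(r_\tau,s'_\tau)\,\big|\,h_\tau\big]
  \le\sum_{i,s'}p(i,s'|s_\tau,a_\tau)f_{s_\tau}(i,s')
  \le\exp\Big(\frac{5S^\star L}{1+n_t(s_\tau,a_\tau)}\Big).
\]
In the product of these $f$'s the ratios of $W$ telescope. Thus, with $F$ and
$C$ denoting their values after step $\tau$,
\[
  Z_\tau:=\sqrt{W(s'_\tau)/W(s_t)}\;\exp\big(\eta F/4-5S^\star LC\big),
\]
started at $1$ and stopped at the end of the episode, is a nonnegative
supermartingale. If the test fails, the episode ends with $F>b$ and $C<1$, so
the final value of $Z$ exceeds
$\frac12e^{6S^\star L-5S^\star L}\ge\frac12e^{L}$. Markov's inequality
completes the proof.
\end{proof}

Since $\sum_{t}2e^{-L_t}<\delta/2$, Lemmas~\ref{lem:adm} and~\ref{lem:test}
show that with probability greater than $1-\delta$
\begin{equation}\label{eq:good}
  \text{$\phi^\star$ is admissible at all times and is never removed.}
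\end{equation}

\subsection{Regret analysis}

We prove Theorem~\ref{thm:main} on the event \eqref{eq:good}.

\paradot{The promise of $\phi^\star$}
Fix $t$, and let $V=V_{t,\phi^\star}$ and $\eta=\eta_t(\phi^\star)$. Taking
$q=p(\cdot|s,a)$ in \eqref{eq:bellman} shows that every step $(s,a,r,s')$ of
$M(\phi^\star)$ satisfies
\[
  \E[V(s')\,|\,s,a]-V(s)\;\le\;\eta\big(\max V-\E[r\,|\,s,a]\big)\;\le\;\eta .
\]
Average the first inequality along ever longer trajectories of an optimal
policy. The left side telescopes, so $\rho^\star\le\max V$. Next, as in
\citet{JOA10}, sum the bound $\eta$ along a fastest route from a minimizer of
$V$ to a maximizer. This gives $\max V-\min V\le\eta D^\star$. Therefore
\begin{equation}\label{eq:opt}
  \rho^\star-g_t(\phi^\star)\le(D^\star+1)\eta
  \le12(D^\star+1)S^\star\sqrt{SAL_t/t}.
\end{equation}

\paradot{Summing over episodes}
Let episodes $1,\dots,K$ cover the steps $1,\dots,T$, with lengths
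$\ell_k\le t_k$, the last one being cut off at $T$. In each episode the chosen
promise is at least that of $\phi^\star$. The shortfall is at most $b_T+1$,
because it was at most $b_{t_k}$ before the final step. Moreover
\[
  \sum_k\frac{\ell_k}{\sqrt{t_k}}
  \le(1+\sqrt2)\sum_k\big(\sqrt{t_k+\ell_k}-\sqrt{t_k}\big)
  \le(1+\sqrt2)\sqrt T .
\]
Put $R:=\sqrt{SATL_T}$. Since $12(1+\sqrt2)<29$, inequality \eqref{eq:opt}
yields
\begin{equation}\label{eq:sum}
  \Delta(\phi^\star,T)\le29(D^\star+1)S^\star R+K(b_T+1).
\end{equation}

\paradot{The number of episodes}
An episode multiplies $\prod_{s,a}(1+n_t(s,a))$ by at least $1+C$. This
product starts at $1$, and after $T$ steps it is at most $(1+T/SA)^{SA}$ by
the inequality of arithmetic and geometric means. So at most
$SA\log_2(1+T/SA)$ episodes end with $C\ge1$. At most $|\Phi|-1$ end with a
removal, and one may be unfinished. As $|\Phi|\le SA$,
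\[
  K\le SA\log_2(2+2T/SA).
\]

\paradot{Putting all steps together}
Let $\Lambda:=\log(2T/SA)$. If $T\le29^2SA$, the bound of
Theorem~\ref{thm:main} exceeds $T$ and holds trivially. Otherwise $b_T>100$
and $K\le1.45\,SA\Lambda$. Since $SAb_T=2R$, we get $K(b_T+1)\le3\Lambda R$,
and \eqref{eq:sum} proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
Only constants have to be compared. The expression \eqref{eq:orig} is at least
$\kappa\Lambda R$, where $\kappa:=(8D^\star S^\star+4\sqrt{S^\star})\sqrt A$
and $\Lambda\ge\log2$.

If $S^\star=A=1$, the rewards are i.i.d.\ with mean $\rho^\star$. By
Hoeffding's inequality the regret exceeds $\sqrt{TL_T/2}\le\kappa\Lambda R$
with probability at most $e^{-L_T}$, and $\sum_Te^{-L_T}<\delta$.

Otherwise either $S^\star\ge2$ and $D^\star\ge1$, or $S^\star=1$ and $A\ge2$.
In both cases $\kappa^2\ge32$ and $\kappa\ge2.65(D^\star+1)S^\star+3$. For
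$\Lambda\ge11$ this gives $\kappa\Lambda\ge29(D^\star+1)S^\star+3\Lambda$, and
Theorem~\ref{thm:main} applies. For $\log2\le\Lambda\le11$ we have
$e^\Lambda\le192\Lambda^3$, because this holds at both endpoints and
$\Lambda-3\log\Lambda$ is convex. With $L_T\ge3\Lambda$ we obtain
$(\kappa\Lambda R)^2\ge96\Lambda^3SAT\ge T^2$, so the bound holds trivially.
\end{proof}

\section{Outlook}\label{sec:outlook}

The diameter enters only through \eqref{eq:opt}, and it can be replaced by the
bias span without changing the algorithm. Suppose that
$\rho^\star+w(s)=\max_a\E[r+w(s')\,|\,s,a]$ in $M(\phi^\star)$. When
$\phi^\star$ is admissible, the monotone contraction in \eqref{eq:bellman}
maps $U:=\rho^\star-\eta(\max w-w)$ to a function at least $U$. Hence
$V\ge U$, and \eqref{eq:opt} holds with $\max w-\min w$ in place of $D^\star$.

The fixed point need not be computed exactly either. Each sweep of value
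iteration maximizes linear functions over Kullback--Leibler balls, as in
\citet{FCG10}. Iterates started from $0$ satisfy \eqref{eq:bellman} with
``$\le$'', which suffices for Lemma~\ref{lem:test}. After
$\lceil\eta^{-1}\log\eta^{-1}\rceil$ sweeps they are within $\eta$ of the
fixed point, and Theorem~\ref{thm:main} holds with $D^\star+2$ in place of
$D^\star+1$.

The order $\sqrt T$ is optimal already for a single MDP \citep{JOA10}. We do
not know whether the factor $D^\star S^\star\sqrt S$ can be reduced for a
learner that has no information about the diameter.

\appendix
\section{Proof of Proposition~\ref{prop:oms}}

In Section~5.2 of \citet{MNOR13}, a difference of two penalties is multiplied
by the length of a run, and this length is then replaced by its upper bound
$2^j$. The difference can be negative, so the step is invalid. To show that
the conclusion fails too, we use a state that cannot be revisited. Such states
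are known to mislead \texttt{UCRL2} \citep{FPL18}.

\paradot{The algorithm \OMS}
Episodes are divided into runs $j=1,2,\dots$ of at most $2^j$ steps. At the
start $t$ of a run, let $N(s,a)$ be the maximum of $1$ and the visit count.
With $\delta_t=\delta/(36t^2)$, put
\[
  \lambda_0=\log(1/\delta_t),\qquad
  \lambda_1=\log(2S_\phi At/\delta_t),\qquad
  \lambda_2=\log(2^{S_\phi}S_\phi At/\delta_t).
\]
Mean rewards within $\sqrt{\lambda_1/(2N)}$ of the empirical ones (zero for
unvisited pairs) are admissible, as are transition laws within
$\ell_1$-distance $\sqrt{2\lambda_2/N}$ of the empirical ones. Let $\cB$ be
the undiscounted Bellman operator maximized over these. For each model,
extended value iteration returns a vector $u$ of span $\sigma=\max u-\min u$,
a greedy policy, and a number $\rho$ with
\begin{equation}\label{eq:evi}
  \rho\le(\cB u-u)(s)\le\rho+t^{-1/2}\qquad\text{for all }s.
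\end{equation}
The run uses a remaining model that maximizes $\rho-\pen$, where
\[
  \pen=2^{1-j/2}\big(\sqrt{2S_\phi A\lambda_1}+\sigma\sqrt{2S_\phi A\lambda_2}
  +\sigma\sqrt{2\lambda_0}\big)+2^{-j}\sigma .
\]
In our example each run plays a single state-action pair. Such a run fails
after $\ell$ steps if its total reward is below $\ell\rho-\lob$, where
\begin{equation}\label{eq:lob}
  \lob=2\sqrt{2\ell}\,\big(\sqrt{\lambda_1}+\sigma\sqrt{\lambda_2}
  +\sigma\sqrt{\lambda_0}\big)+\sigma\;\le\;2^j\pen .
\end{equation}
A failure ends the episode and removes the model; all models are restored if
none remains. An episode also ends when its visits to some pair reach the
value that $N$ had at its start.

\paradot{The environment}
There is one observation, and action $a\in\{0,1\}$ pays $a/2$. The model
$\phi^\star$ is constant, so $\rho^\star=1/2$ and the regret is half the
number of plays of action~$0$. The second model $\psi$ is in state $z$ at
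times $1$ and $2$, and in state $x$ ever after. It is not Markov: whatever the
actions, $z$ is followed first by $z$ and then by $x$.

\paradot{The model $\psi$ never fails}
Steps $1$ and $2$ are episodes of length one, in which
$\rho\le1/2+\sqrt{\lambda_1/2}\le\lob$. A later run with $\psi$ plays one
action $a$ at $x$ for $\ell\le N=N(x,a)$ steps. No transition from $x$ to $z$
is ever seen, so its admissible probability is at most
$\sqrt{\lambda_2/(2N)}$. Applying \eqref{eq:evi} at $x$ gives
\[
  \ell\,(\rho-a/2)\le\ell\,\frac{\sqrt{\lambda_1}+\sigma\sqrt{\lambda_2}}{\sqrt{2N}}
  \le\lob .
\]

Hence at most one episode ends in failure. Each other completed episode
doubles one of six counts or raises it from $0$ to $1$. So there are
$O(\log T)$ episodes up to time $T$, and one of them has $\Omega(T/\log T)$
steps by then. Consider its last run but one up to time $T$, and let $j$ be
the number of this run. It lasted all $2^j=\Omega(T/\log T)$ steps without
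failing, and it began at a time $t$ with $2^j-1\le t\le T$.

\paradot{Action $0$ is played often}
Suppose that, along a sequence $T\to\infty$, action $0$ is played only
$o(T/\log T)$ times. Consider $\psi$ at the time $t$ just found, when
$N(x,0)=o(2^j)$. Since $N(z,\cdot)\le2$, reward $1$ and every transition law
are admissible at $z$. So \eqref{eq:evi} gives $\rho\ge1-t^{-1/2}$.

From either state, it is admissible for action $0$ to lead to the other state
with probability $\varepsilon:=\min\{1,\sqrt{\lambda_2/(2N(x,0))}\}$. Applying
\eqref{eq:evi} at the state where $u$ is smaller gives
$\varepsilon\sigma\le\rho+1$. As $\lambda_0,\lambda_1\le\lambda_2=O(\log T)$,
\[
  \pen=O\Big((1+\sigma)\sqrt{\lambda_2/2^j}\Big)
  =(\rho+1)\,O\Big(\sqrt{\lambda_2/2^j}+\sqrt{N(x,0)/2^j}\Big)
  =(\rho+1)\,o(1).
\]
Thus $\rho-\pen\ge1-o(1)$ for $\psi$, and hence also for the model chosen in
this run. That model passed the test at $\ell=2^j$, so by \eqref{eq:lob} its
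average reward was at least $1-o(1)$. But no reward exceeds $1/2$. This
contradiction proves the proposition.\qed

\end{document}
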